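\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Qmax}{Q_{\rm max}}
\newcommand{\e}{{\rm e}}
\newcommand{\W}{{\cal W}}

\begin{document}
\title{Mathematical Models for Chronic Sleep Restriction: A Tipping Point in the
Phillips--Robinson Model with Wake Effort}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under moderate sleep restriction, waking performance appears to settle at a
reduced level. Under severe restriction it worsens every day. The two-process
model has no such bifurcation, and the effect has been modelled by adding a
second, slower, homeostatic process. Skeldon, Dijk and Derks asked whether the
mutual inhibition model of Phillips and Robinson might provide another explanation.

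Here we prove that this model does have such a bifurcation, with no added variable
and no refitting. We use its standard human parameters and linear production of
sleep pressure, and take wake to be a stable state in which the sleep-promoting
neurons are suppressed. In the slow dynamics, with the rising time fixed, there is
a critical nightly sleep duration between $3$ and $4.5$ hours. At or above it, a
rested subject using the least effort settles into a daily cycle. Below it, sleep
pressure rises every day, whatever the effort, until wake is impossible. No pattern
of naps or catch-up sleep makes an average of three hours sustainable. The bounds
$3$ and $4.5$ also hold for the full equations, for sufficiently small neuronal
time constants and a bounded number of daily episodes.

The cause is a positive feedback: the activity that suppresses sleep also produces
sleep pressure. The mutual inhibition and two-process models therefore differ
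qualitatively when wake is enforced. The interval we obtain contains the threshold
of $3.8$ hours used by McCauley {\em et al} to describe sleep restriction experiments.
\end{abstract}

\section{Background}

The effects of short sleep accumulate from night to night
\cite{VanDongen,Belenky}, and the way they do so depends on how short the nights
are. In the week-long experiment of Belenky {\em et al} \cite{Belenky}, response
speed fell and then appeared to stabilise in subjects given five or seven hours in
bed, but it fell steadily in those given three. McCauley {\em et al}
\cite{McCauley} interpreted such data as a bifurcation. In their model,
performance converges to an equilibrium if daily wake is shorter than $20.2$ hours
and diverges if it is longer.

The two-process model \cite{Borbely,Daan} cannot behave in this way, since it
converges to a daily cycle on every repeated daily schedule. The usual remedy is
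to add a slow variable, such as a drifting asymptote or an adenosine receptor
density \cite{Avinash,McCauley,PKB}.

The model of Phillips and Robinson \cite{PR07,PR08} (the PR model) describes the
switch between sleep and wake by mutual inhibition of two neuronal populations.
Fulcher, Phillips and Robinson \cite{FPR} represented enforced wake in it by an
extra drive to the wake-promoting neurons, the `wake effort'. Skeldon, Dijk and
Derks \cite{SDD} identified the least such effort with a curve of saddle-node
bifurcations. They also showed that the slow dynamics of the PR model with a hard
switch is a two-process model, and they found that the two models give similar
measures of sleepiness over a few days without sleep. In closing, they remarked
that firing rates, and so the homeostatic asymptote, should rise under sleep
restriction. They left open whether a `corner' in the saddle-node curve could
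explain the bifurcation of \cite{McCauley}, noting that this corner lies outside
the physiological range. Later mathematical work has concentrated on the patterns
of spontaneous sleep \cite{Bailey,Athanasouli,Sayli}, and to our knowledge the
question has remained open.

Here we show that the PR model has a bifurcation of this kind. It is caused by the
rising asymptote and occurs at ordinary firing rates, far from the corner. First,
for the slow dynamics with the standard parameters, we prove that there is a
critical nightly sleep duration and locate it between $3$ and $4.5$ hours
(Theorem~\ref{thm:tip}). Second, we show that there is a sharp least average sleep
over all schedules and that it exceeds three hours (Theorem~\ref{thm:floor}).
We then show that the tipping point survives if production saturates at rates above
$10\,{\rm s}^{-1}$ (Corollary~\ref{cor:sat}), and we carry the bounds over to the
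full equations with small neuronal time constants (Theorem~\ref{thm:full}).

Fulcher {\em et al} \cite{FPR} had already noticed that linear production becomes
unrealistically large at high firing rates, and for that reason they replaced it
by a saturating law. Our results concern the linear law of the standard model.

\section{Sleep models}

A {\em schedule} is a measurable function $u(t)$ equal to $1$ when the subject is
required to be awake and to $0$ otherwise. All time with $u=0$ is counted as
sleep. Time is measured in hours.

\subsection{The two-process model}

On a prescribed schedule, the homeostatic pressure satisfies
$\chi_w\dot H=\mu-H$ during wake and $\chi_s\dot H=-H$ during sleep. If the same
schedule, with $S$ hours of sleep, is repeated daily, then the map taking $H$ from
one day to the next is affine with slope
\begin{equation}\label{eq:tp}
\exp\left(-S/\chi_s-(24-S)/\chi_w\right)<1 .
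\end{equation}
Every solution therefore converges to one daily cycle, even when $S=0$.

\subsection{Phillips and Robinson model (PR model)}

The potentials of the wake-promoting mono-aminergic population (MA) and of the
sleep-promoting ventro-lateral pre-optic population (VLPO) are $V_m$ and $V_v$.
Their firing rates are $Q_j=f(V_j)$, where
$f(V)=\Qmax/(1+\e^{-(V-\theta)/\sigma'})$. In the notation of \cite{SDD},
\begin{align}
\tau\dot V_v+V_v&=-\nu_{vm}Q_m+D, \qquad D=\nu_{vh}H-\nu_{vc}C(t)-A_v,\nonumber\\
\tau\dot V_m+V_m&=-\nu_{mv}Q_v+D_m,\label{eq:PR}\\
\chi\dot H+H&=\bar\mu Q_m.\nonumber
\end{align}
We have written $D$ for the drive $D_v$ to the VLPO. The circadian drive is
$C(t)=\cos\omega t$ with $\omega=2\pi/24$, and $H\ge0$ throughout. Except in
Proposition~\ref{prop:general}, the parameters other than $\tau$ take the standard
human values in Appendix~\ref{app:par}. With no effort $D_m=A_m$, and the model
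wakes each day at $t\approx15.3$ with $H\approx12.51$ \cite{SDD}.

\subsection{Wake effort}

An {\em effort} is any locally bounded measurable choice of $D_m(t)\ge A_m$. For
fixed drives, an equilibrium of the two neuronal equations is stable if the loop gain
$$
G=\nu_{vm}\nu_{mv}f'(V_v)f'(V_m)
$$
is less than one, and is a saddle if $G>1$. With no effort, the wake state is lost
at a saddle-node bifurcation, where
$$
D=D^+\approx2.4635,\qquad Q_m=q^+\approx3.448,\qquad V_v=V^*\approx-4.778 .
$$
We call the model {\em awake} when its neuronal state lies in
$$
\W=\{V_v\le V^*,\ G\le1\}.
$$
Thus the VLPO is no more active than at spontaneous sleep onset, and the state is
on the stable side of the saddle-node curve or on the curve itself. A {\em wake
state} for the drive $D$ is a neuronal equilibrium in $\W$ for some $D_m\ge A_m$.

Let $q(D)$ be the least MA firing rate among the wake states. We show in
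Appendix~\ref{app:q} that it is attained with the least effort. For $D\le D^+$ this
effort is zero. For $D^+<D\le197$ the state follows the saddle-node curve, exactly
as in \cite{SDD}. For $D\ge\nu_{vm}\Qmax+V^*\approx205$ there is no wake state. It
is convenient to continue $q$ linearly to such drives, where it is at least $\Qmax$.

On the slow timescale, any way of keeping a schedule satisfies
\begin{equation}\label{eq:slow}
\chi\dot H+H\ \ge\ \bar\mu\,u(t)\,q(D)
\end{equation}
almost everywhere. We call an absolutely continuous $H\ge0$ that satisfies
\eqref{eq:slow} {\em admissible} for $u$. When equality holds we call it a
{\em least-effort solution}. As in \cite{SDD}, such a solution neglects the very
small MA firing rate during sleep. That rate is included in Theorem~\ref{thm:full}.

\section{Comparison of the PR and two-process models under sleep restriction}

The parameter equivalences of \cite{SDD} already suggest a difference between the
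models. For a hard switch they imply that the upper asymptote and the distance
between the thresholds are related by
$$
\mu=g\,(H_0^+-H_0^-),\qquad g=\frac{\bar\mu\nu_{vh}}{\nu_{vm}} .
$$
If effort raises the upper threshold, it should therefore raise the asymptote $g$
times as much. Indeed, for any firing function, eliminating $Q_m$ from
\eqref{eq:PR} with $\tau=0$ gives
\begin{equation}\label{eq:zero}
\chi\dot H=(g-1)H-\frac{\bar\mu}{\nu_{vm}}\left(A_v+\nu_{vc}C(t)+V_v\right).
\end{equation}
The standard parameters have $g\approx2.1$. Holding $V_v$ fixed then makes the
homeostat unstable, an instance of what control theory calls unstable zero
dynamics \cite{Khalil}. The following consequence does not depend on the standard
parameters.

\begin{proposition}\label{prop:general}
Consider \eqref{eq:PR} with $\tau=0$, any positive values of the other parameters,
any non-negative firing function, and any continuous periodic $C$ of mean zero.
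Suppose that $V_v\le V^*$ and $Q_m\ge q^+$ during wake, for some constants $V^*$
and $q^+>0$. Put
$$
b(t)=A_v+V^*+\nu_{vc}C(t),\qquad
H^+(t)=\frac{b(t)+\nu_{vm}q^+}{\nu_{vh}},\qquad \mu^+=\bar\mu q^+,
$$
and let $H_0^+$ be the mean of $H^+$. If $b\ge0$ and $\mu^+>H_0^+$, then on every
bounded solution with $H>0$ the long-run fraction of time asleep is at least
$(1/H_0^+-1/\mu^+)\min H^+>0$, whatever the effort.
\end{proposition}

\begin{proof}
During wake $Q_m/H\ge q^+/H^+$. This is clear if $H\le H^+$. If $H>H^+$, it follows from
$Q_m/H\ge(\nu_{vh}-b/H)/\nu_{vm}\ge(\nu_{vh}-b/H^+)/\nu_{vm}$. Hence
$$
\chi\frac{d}{dt}\ln H\ \ge\ \frac{\mu^+}{H^+(t)}-1-(1-u)\frac{\mu^+}{\min H^+}.
$$
Average over time and apply Jensen's inequality to $1/H^+$.
\end{proof}

The condition $\mu^+>H_0^+$ says that the homeostat can trigger sleep without help
from the circadian drive. The standard parameters just miss it, with
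$\mu^+\approx15.17$ and $H_0^+\approx15.51$. For them, both the circadian modulation
and the shape of $q$ have to be taken into account.

Consider the usual experimental protocol, in which the rising time is kept at its
habitual value and bedtime is delayed. By {\em nightly sleep $S$} we mean the
schedule with $u=0$ on $[15.3-S,15.3)$ modulo $24$. Let $y_k$ be the value of $H$
on rising on day $k$. A rested subject starts from $y_0=12.51$. We say that a
solution {\em runs away} if $y_k\to\infty$. In that case the wake state ceases to
exist after finitely many days, so the schedule cannot be kept.

\begin{theorem}\label{thm:tip}
For the slow dynamics \eqref{eq:slow} with the standard parameters there is a number
$$
3<S_c<4.5
$$
such that the following hold for nightly sleep $S\in[0,4.5]$.
\begin{enumerate}
\item[(i)] If $S<S_c$, every admissible solution runs away, and
$$
y_{k+1}\ge y_k+0.3\,(S_c-S)\qquad\mbox{for all }k.
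$$
\item[(ii)] If $S\ge S_c$, there is a level $y^*(S)\in(12.51,20.8)$ such that the
least-effort solution converges to a daily cycle when $y_0\le y^*(S)$, and every
admissible solution runs away when $y_0>y^*(S)$. If $S>S_c$, there are at least
two least-effort daily cycles.
\item[(iii)] Every least-effort daily cycle, including those at $S=S_c$, has
$H\le23\,{\rm nM}$, $Q_m<10\,{\rm s}^{-1}$ and $D_m<4.8\,{\rm mV}$.
\item[(iv)] For the least-effort solution from $y_0=12.51$, the time taken for $H$
to exceed $23$ tends to infinity as $S$ increases to $S_c$.
\end{enumerate}
For longer nightly sleep, the least-effort solution from $y_0=12.51$ also converges
to a daily cycle.
\end{theorem}

The proof is in Appendix~\ref{app:tip}. A coarse integration with one-hour steps
suggests $S_c\approx4.2$, but only the stated interval is proved. That interval
separates the three-hour and five-hour groups of \cite{Belenky} in the way that was
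observed, and it contains the value $24-20.2=3.8$ of \cite{McCauley}.

By (i), the rise in sleep pressure is at least proportional to the accumulated
shortfall below $S_c$, in contrast with the convergence given by \eqref{eq:tp}. By
(iii), the cycles disappear while the drive to the MA is still small. The corner
discussed in \cite{SDD} is near $D_m=30\,$mV and plays no part.

\section{The sleep requirement re-visited}

In this section we ask whether the tipping point can be avoided by changing the
schedule, by limiting production, or by varying the effort rapidly.

\subsection{Naps and irregular schedules}

For convenience we count days from $t=4$. Let $S_*$ be the infimum of the sleep
taken during $[4,28]$, over all schedules that have an admissible $H$ with
$H(28)\le H(4)$. This one-day quantity controls schedules of every length.

\begin{theorem}\label{thm:floor}
For the slow dynamics \eqref{eq:slow} with the standard parameters, $3<S_*\le S_c$.
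If a schedule contains $nS_*-\Delta$ hours of sleep in $n$ days, where $\Delta>0$,
then every admissible solution with $H(4)>0$ satisfies
\begin{equation}\label{eq:debt}
H(4+24n)\ \ge\ H(4)\,\e^{(\Delta-24)/\chi}.
\end{equation}
Consequently, on a schedule that can be kept indefinitely, the lower limit of the
mean daily sleep is at least $S_*$. Conversely, for every $s>S_*$ some daily
schedule with less than $s$ hours of sleep can be kept indefinitely.
\end{theorem}

The proof is in Appendix~\ref{app:floor}. The quantity $\Delta$ acts as a sleep debt.
It is not forgotten on the timescale $\chi$, as it would be in the two-process
model. Alternating short nights with catch-up nights cannot lower the requirement
below that of the best daily schedules. Naps and changes of timing save less than
$1.5$ hours compared with the nightly protocol.

\subsection{Saturating production}

Running away involves high firing rates, at which linear production is doubtful.
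The tipping point itself does not depend on those rates.

\begin{corollary}\label{cor:sat}
Replace $\bar\mu Q_m$ by a non-decreasing Lipschitz function $p(Q_m)\le200\,{\rm nM}$
that equals $\bar\mu Q_m$ for $Q_m\le10\,{\rm s}^{-1}$, and let $S\in[0,4.5]$. The
least-effort daily cycles with rising value $y\le30$ are exactly those of
Theorem~\ref{thm:tip}, and there is always a further cycle with $y>30$. If $S<S_c$,
the least-effort solution from $y_0=12.51$ converges to a cycle with $y>30$.
\end{corollary}

With such a production law, a rested subject jumps to a state of high sleep
pressure at the same value $S_c$. Lengthening the nights again to $4.5$ hours does
not reverse the jump.

\subsection{The full PR model}

The slow description assumes that the neurons are at equilibrium. A rapidly
oscillating effort violates this assumption and might conceivably hold the model
awake more cheaply. We say that a solution of \eqref{eq:PR} {\em keeps} a schedule
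if its neuronal state is in $\W$ whenever $u=1$, for all future time.

\begin{theorem}\label{thm:full}
Consider the full equations \eqref{eq:PR} with the standard parameters other than $\tau$.
\begin{enumerate}
\item[(i)] Fix $S<S_c$. For all sufficiently small $\tau$, no solution keeps nightly
sleep $S$, whatever the effort.
\item[(ii)] Fix $s<S_*$, for example $s=3$, and an integer $N$. For all sufficiently
small $\tau$, no solution keeps any schedule that has at most $N$ wake intervals
each day and whose mean daily sleep has lower limit at most $s$, whatever the effort.
\item[(iii)] For all sufficiently small $\tau$, there are an effort and a solution
that keep nightly sleep $4.5$.
\end{enumerate}
\end{theorem}

The bound on $\tau$ does not depend on the effort or on the initial state. The proof
is in Appendix~\ref{app:full}.

\section{Discussion}

In spontaneous wake, a rise in $H$ lowers the MA firing rate slightly, and a
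constant upper asymptote is a good approximation. Once effort is needed, the
dependence changes sign. More sleep pressure requires more inhibition of the VLPO,
and the neurons that supply the inhibition also produce the pressure. Daily cycles
exist only while sleep, together with the effortless part of the day, can balance
this feedback. A simulation in \cite{SDD}, which we have not reproduced, gave wake
efforts in the two models that differed by about $10\%$ after four days. By
Theorem~\ref{thm:tip}, such agreement cannot persist.

The results show that a critical sleep duration does not in itself imply a second
homeostatic variable. They also suggest how to tell the explanations apart. The
model of \cite{McCauley} is linear, so it cannot have two isolated daily cycles on
one schedule. In the PR model, for $S_c\le S\le4.5$, the same schedule is
sustainable for a rested subject and unsustainable for one who starts above $y^*(S)$.

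We do not claim that the PR model explains all the data. With linear production it
predicts no levelling off during total sleep deprivation, although performance
scores do tend to level off over a few days \cite{SDD}. Two modelling assumptions
also matter. Corollary~\ref{cor:sat} does not cover the production law of
\cite{FPR}, which is nonlinear below $10\,{\rm s}^{-1}$. Nor do our results cover
versions of the model that enforce wake by clamping $V_m$ while the VLPO is free to
fire \cite{Postnova}, since this removes the feedback. The choice between these
conventions can therefore change the long-term predictions of the model.

Three mathematical questions remain. We have not determined the exact number of
daily cycles, nor whether they disappear in a non-degenerate saddle-node
bifurcation. Nor have we made the bound on $\tau$ in Theorem~\ref{thm:full} explicit,
so as to compare it with the standard value, for which $\tau/\chi\approx6\times10^{-5}$.

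\begin{thebibliography}{99}
\bibitem{VanDongen} H.P.A. Van Dongen, G. Maislin, J.M. Mullington and D.F. Dinges.
The cumulative cost of additional wakefulness. {\em Sleep} 26:117--126, 2003.
\bibitem{Belenky} G. Belenky, N.J. Wesensten, D.R. Thorne, M.L. Thomas, H.C. Sing,
D.P. Redmond, M.B. Russo and T.J. Balkin. Patterns of performance degradation and
restoration during sleep restriction and subsequent recovery: a sleep dose-response
study. {\em J. Sleep Res.} 12:1--12, 2003.
\bibitem{McCauley} P. McCauley, L.V. Kalachev, A.D. Smith, G. Belenky, D.F. Dinges and
H.P.A. Van Dongen. A new mathematical model for the homeostatic effects of sleep loss on
neurobehavioral performance. {\em J. Theor. Biol.} 256:227--239, 2009.
\bibitem{Borbely} A.A. Borb\'ely. A two process model of sleep regulation.
{\em Hum. Neurobiol.} 1:195--204, 1982.
\bibitem{Daan} S. Daan, D.G.M. Beersma and A.A. Borb\'ely. Timing of human sleep: recovery
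process gated by a circadian pacemaker. {\em Am. J. Physiol.} 246:R161--R183, 1984.
\bibitem{Avinash} D. Avinash {\em et al}. Parameter estimation for a biomathematical model
of psychomotor vigilance performance under laboratory conditions of chronic sleep
restriction. {\em Sleep-Wake Research in the Netherlands} 16:39--42, 2005.
\bibitem{PKB} A.J.K. Phillips, E.B. Klerman and J.P. Butler. Modeling the adenosine system
as a modulator of cognitive performance and sleep patterns during sleep restriction and
recovery. {\em PLoS Comput. Biol.} 13:e1005759, 2017.
\bibitem{PR07} A.J.K. Phillips and P.A. Robinson. A quantitative model of sleep-wake
dynamics based on the physiology of the brainstem ascending arousal system.
{\em J. Biol. Rhythms} 22:167--179, 2007.
\bibitem{PR08} A.J.K. Phillips and P.A. Robinson. Sleep deprivation in a quantitative
physiologically based model of the ascending arousal system.
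{\em J. Theor. Biol.} 255:413--423, 2008.
\bibitem{FPR} B.D. Fulcher, A.J.K. Phillips and P.A. Robinson. Quantitative physiologically
based modeling of subjective fatigue during sleep deprivation.
{\em J. Theor. Biol.} 264:407--419, 2010.
\bibitem{SDD} A.C. Skeldon, D.-J. Dijk and G. Derks. Mathematical models for sleep-wake
dynamics: comparison of the two-process model and a mutual inhibition neuronal model.
{\em PLoS ONE} 9:e103877, 2014. arXiv:1311.1734.
\bibitem{Bailey} M.P. Bailey, G. Derks and A.C. Skeldon. Circle maps with gaps:
understanding the dynamics of the two-process model for sleep-wake regulation.
{\em Eur. J. Appl. Math.} 29:845--868, 2018.
\bibitem{Athanasouli} C. Athanasouli, S.H. Piltz, C. Diniz Behn and V. Booth. Bifurcations
of sleep patterns due to homeostatic and circadian variation in a sleep-wake flip-flop
model. {\em SIAM J. Appl. Dyn. Syst.} 21, 2022. arXiv:2111.07211.
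\bibitem{Sayli} M. \c{S}ayl{\i}, A.C. Skeldon, R. Thul, R. Nicks and S. Coombes. The
two-process model for sleep-wake regulation: a nonsmooth dynamics perspective.
{\em Physica D} 444:133595, 2023.
\bibitem{Khalil} H.K. Khalil. {\em Nonlinear Systems}, 3rd edition. Prentice Hall, 2002.
\bibitem{Postnova} S. Postnova, S.W. Lockley and P.A. Robinson. Prediction of cognitive
performance and subjective sleepiness using a model of arousal dynamics.
{\em J. Biol. Rhythms} 33:203--218, 2018.
\bibitem{Aubry} S. Aubry and P.Y. Le Daeron. The discrete Frenkel-Kontorova model and its
extensions I. {\em Physica D} 8:381--422, 1983.
\end{thebibliography}

\newpage
\appendix

\section{Parameter values}\label{app:par}

These are the values for the PR model given in Table~1 of \cite{SDD}.
\begin{center}
\begin{tabular}{|cc|cc|cc|}
\hline
$\Qmax$ & $100\,{\rm s}^{-1}$ & $\nu_{vm}$ & $2.1\,$mV\,s & $A_m$ & $1.3\,$mV\\
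$\theta$ & $10\,$mV & $\nu_{mv}$ & $1.8\,$mV\,s & $A_v$ & $13.05\,$mV\\
$\sigma'$ & $3\,$mV & $\nu_{vc}$ & $2.9\,$mV & $\chi$ & $45\,$hrs\\
$\tau$ & $10\,$s & $\nu_{vh}$ & $1\,$mV\,nM$^{-1}$ & $\bar\mu$ & $4.4\,$nM\,s\\
\hline
\end{tabular}
\end{center}
With them, $G=0.42\,Q_v(1-Q_v/100)\,Q_m(1-Q_m/100)$. The proofs use no numerical
integration. Apart from the single root that defines $V^*$, all decimals below come
from evaluating or bounding explicit elementary functions.

\section{The least firing rate during wake}\label{app:q}

\begin{lemma}\label{lem:q}
The function $q$ is continuous. It is decreasing and concave on $(-\infty,D^+]$. It
is increasing with slope at most $0.81$ on $[D^+,\infty)$, and concave on
$[D^+,197]$. For all $D$,
$$
q(D)\ge\max\{q^+,\ q^++(D-D^+)/2.1\}.
$$
\end{lemma}

\begin{proof}
The equilibria with $D_m=A_m$ are parametrised by $V=V_v$ through
$$
D=K(V)=V+2.1f(1.3-1.8f(V)),\qquad K'=1-G .
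$$
Along this curve $\ln G$ is a strictly concave function of $Q_v\in(0,100)$, because
$\ln f'$ is concave. It tends to $-\infty$ at both ends and is positive at $Q_v=1$.
So $K$ increases, then decreases, then increases. Its local maximum is at
$Q_v\approx0.7203$, which gives $V^*$, $q^+$ and $D^+=V^*+2.1q^+$. Moreover, $G$ is
increasing in $V$ for $V\le V^*$.

A general equilibrium has $Q_m=(D-V)/2.1$, and $D_m\ge A_m$ is equivalent to
$K(V)\le D$. If $D\le D^+$, the largest permitted $V\le V^*$ therefore solves
$K(V)=D$. This is the wake state with no effort. For $D<D^+$ it has
$q'=-G/(2.1(1-G))$, which is negative and decreasing in $D$.

Now let $D\ge D^+$. Then $K(V)\le D$ and $Q_m\ge q^+$ for every $V\le V^*$. For
$Q\in[q^+,100-q^+]$, define $\psi(Q)\le V^*$ by $G=1$ at $(Q_m,V_v)=(Q,\psi(Q))$.
For larger $Q$, put $\psi(Q)=V^*$. A state with $Q_m=Q\ge q^+$ is in $\W$ exactly
when $V_v\le\psi(Q)$. For an equilibrium, this reads
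$$
D\le E(Q)=2.1Q+\psi(Q).
$$
Since $\ln G$ is concave in $(Q_m,V_v)$, the set $\{G\ge1\}$ is convex. Its lower
boundary $\psi$ is thus convex on $[q^+,100-q^+]$. On this interval
\begin{equation}\label{eq:slope}
E'(Q)=2.1-\frac{3}{1-Q_v/50}\left(\frac1Q-\frac1{100-Q}\right),\qquad Q_v=f(\psi(Q)),
\end{equation}
and $E'(q^+)>1.24$. Beyond it, $E'=2.1$. Hence $E$ is increasing and $q=E^{-1}$,
a formula which also defines the continuation of $q$. The remaining claims follow
from $E(100-q^+)>197$ and $V\le V^*$.
\end{proof}

At fixed $D$, the equilibria satisfy
\begin{equation}\label{eq:Dm}
D_m=f^{-1}(Q_m)+1.8f(D-2.1Q_m),\qquad \frac{dD_m}{dQ_m}=\frac{1-G}{f'(V_m)}.
\end{equation}
So among the wake states, the least firing rate is attained with the least effort.

\paragraph{Linear bounds.}
Taking $Q_v=0.025$ and $0.1$ on the branch without effort, and solving the quadratic
$G=1$ for $Q_v$ at $Q_m=5$, $9$ and $10$, gives these points on the graph of $q$.
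\begin{center}
\begin{tabular}{|c|cccccc|}
\hline
$D$ & $-4.0838$ & $-0.3744$ & $2.4635$ & $4.6429$ & $11.396$ & $13.211$\\
$q(D)$ & $5.1417$ & $4.9266$ & $3.4483$ & $5$ & $9$ & $10$\\
\hline
\end{tabular}
\end{center}
Put $x=D-2.46=H-15.51-2.9\cos\omega t$. Lemma~\ref{lem:q} and these points give
\begin{equation}\label{eq:lines}
q(D)\ge3.44+\beta x\quad\mbox{for}\quad
\begin{cases}
\beta=0\mbox{ or }0.475, & \mbox{all }D,\\
\beta=0.62, & D\le11.39,\\
\beta=-0.25, & D\ge-4.34,\\
\beta=-0.5, & D\ge-0.51.
\end{cases}
\end{equation}
In the last three cases, concavity reduces the check to $D^+$ and the stated
endpoint. By \eqref{eq:slope}, the tangent at $q=5$ is $3.5694+0.6554x$. Therefore
\begin{equation}\label{eq:tangent}
q(D)<3.57+0.656x\qquad\mbox{for }D^+\le D\le197 .
\end{equation}

\paragraph{Comparison.}
By Lemma~\ref{lem:q}, $q(D_2)-q(D_1)\le0.81(D_2-D_1)$ whenever $D_2\ge D_1$. Apply
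Gronwall's inequality to the positive part of the difference between a subsolution
and a supersolution of the least-effort equation. It shows that they remain
ordered if they are ordered initially. In particular, least-effort solutions are
unique forwards in time, and depend continuously and monotonically on their initial
values. They lie below every admissible solution with the same initial value.

We shall compare with solutions of $45\dot Y+Y=4.4(\alpha+\beta x)$, where $x$ is
evaluated at $H=Y$. With $\kappa=(4.4\beta-1)/45$, these are
\begin{equation}\label{eq:linear}
Y(t)=\frac{4.4(15.51\beta-\alpha)}{4.4\beta-1}
+\frac{12.76\beta}{45}\,\frac{\kappa\cos\omega t-\omega\sin\omega t}{\kappa^2+\omega^2}
+c\,\e^{\kappa t}.
\end{equation}
For $\alpha=3.44$, the periodic parts are as follows.
\begin{center}
\begin{tabular}{|r|r|l|}
\hline
$\beta$ & $\kappa$ & periodic part of $Y$\\
\hline
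$0.62$ & $0.038400$ & $15.7264+0.0964\cos\omega t-0.6574\sin\omega t$\\
$0.475$ & $0.024222$ & $15.8531+0.0472\cos\omega t-0.5101\sin\omega t$\\
$0$ & $-0.022222$ & $15.136$\\
$-0.25$ & $-0.046667$ & $15.3319+0.0468\cos\omega t+0.2624\sin\omega t$\\
$-0.5$ & $-0.071111$ & $15.3931+0.1370\cos\omega t+0.5043\sin\omega t$\\
\hline
\end{tabular}
\end{center}

\section{Arbitrary schedules: proof of Theorem~\ref{thm:floor}}\label{app:floor}

\subsection*{The bound $S_*>3$}

Let $H$ be admissible on $[4,28]$, with $H(4)=h$, $H(28)\le h$ and total sleep $S$.
The idea is to estimate how much $H$ would gain over a day without sleep, and how
fast sleep at the most favourable time could cancel that gain.

Choose numbers $t_1$, $\beta_-$ and $\beta_+$. Let $\beta(t)=\beta_-$ when $t$ is
within $t_1$ of a multiple of $24$, and $\beta(t)=\beta_+$ otherwise. Put
$$
\ell(t,H)=3.44+\beta(t)x,\qquad
\lambda(t)=\exp\int_t^{28}\frac{4.4\beta(s)-1}{45}\,ds .
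$$
Let $Y_\xi$ solve $45\dot Y+Y=4.4\ell(t,Y)$ with $Y_\xi(28)=\xi$. Then
$Y_\xi=Y_0+\xi/\lambda$. Define $\xi_0(h)$ by $Y_{\xi_0}(4)=h$, and let
$$
r(\xi)=\sup_{4\le t\le28}\lambda(t)\,\ell(t,Y_\xi(t)).
$$
The function $\xi_0$ is affine and $r$ is convex. Suppose that $\xi_0>h$, that $r>0$
on $[h,\xi_0]$, and that
\begin{equation}\label{eq:valid}
\ell\le q\quad\mbox{in the region between the graphs of $Y_h$ and $Y_{\xi_0}$.}
\end{equation}
Define $\xi(t)$ by $H(t)=Y_{\xi(t)}(t)$. Then $\xi(4)=\xi_0$ and $\xi(28)\le h$.
Whenever $\xi\in[h,\xi_0]$, \eqref{eq:slow} and \eqref{eq:valid} give
$$
\dot\xi=\frac{\lambda}{45}\left(45\dot H+H-4.4\ell\right)\ \ge\ -\frac{4.4}{45}(1-u)\,r(\xi).
$$
Integrate over a passage of $\xi$ from $\xi_0$ to $h$. Jensen's inequality and the
convexity of $r$ then yield
\begin{equation}\label{eq:B}
S\ \ge\ \frac{45}{4.4}\int_h^{\xi_0}\frac{d\xi}{r(\xi)}
\ \ge\ B(h):=\frac{90}{4.4}\cdot\frac{\xi_0(h)-h}{r(h)+r(\xi_0(h))}.
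\end{equation}
The numerator of $B$ is affine and its denominator is convex. So an inequality
$B\ge3.02$ holds on an interval if it holds at the two ends.

To find $r$, differentiate on an interval where $\beta$ is constant:
$$
\frac{d}{dt}\big(\lambda\,\ell(t,Y_\xi)\big)=\frac{\lambda}{45}
\Big[3.44-\beta\,(15.51+2.9\cos\omega t-130.5\,\omega\sin\omega t)\Big].
$$
This does not depend on $\xi$. Modulo $24$, the local maximum is at $t=11.20$,
$11.39$, $4.23$ and $3.04$ for $\beta=0.62$, $0.475$, $-0.25$ and $-0.5$
respectively. The supremum is attained at one of these times or at an end of an
interval, so $r$ can be computed from \eqref{eq:linear}. We use five choices,
according to the value of $h$.
\begin{center}
\small
\begin{tabular}{|c|c|c|c|c|l|}
\hline
case & range of $h$ & $t_1$ & $\beta_-$ & $\beta_+$ & $\xi_0(h)$\\
\hline
1 & $[0,12.6]$ & 0 & -- & 0 & $0.58665h+6.2565$\\
2 & $[12.6,15.9]$ & 6 & $-0.25$ & 0.62 & $0.90556h+2.8180$\\
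3 & $[15.9,17.7]$ & 4 & $-0.5$ & 0.62 & $1.04656h+0.7319$\\
4 & $[17.7,19.2]$ & 0 & -- & 0.62 & $2.51331h-23.0104$\\
5 & $[19.2,\infty)$ & 0 & -- & 0.475 & $1.78842h-12.1692$\\
\hline
\end{tabular}

\medskip
\begin{tabular}{|c|l|c|}
\hline
case & $r(\xi)$ & $B$ at the two ends, rounded down\\
\hline
1 & $3.44$ & $18.6,\quad3.11$\\
2 & $\max\{0.62(\xi-9.5915),\ 0.25(30.72-\xi)\}$ & $3.84,\quad3.11$\\
3 & $\max\{0.62(\xi-10.0010),\ 0.5(23.9026-\xi)\}$ & $3.51,\quad3.02$\\
4 & $0.62(\xi+0.7506)$ & $3.06,\quad4.34$\\
5 & $0.475(\xi-0.0025)$ & $3.09,\quad12.1$\\
\hline
\end{tabular}
\end{center}
In case 2 the second term of $r$ comes from $t=28$. The local maximum at $t=4.23$
gives the smaller value $0.25(30.64-\xi)$. In case 5, $B$ is increasing and the last
entry is its limit.

It remains to check \eqref{eq:valid}, using \eqref{eq:lines}. In cases 1 and 5 there
is nothing to check. In the other cases the curves $Y_\xi$ are ordered, so only the
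extreme curves matter.
\begin{itemize}
\item In case 2, where $\beta<0$, the lowest curve $Y_{12.6}$ has $D>-4.32$. The
minimum is near $t=22.7$.
\item In case 3, where $\beta<0$, the lowest curve $Y_{15.9}$ lies above the periodic
part of \eqref{eq:linear}, on which $D>-0.47$.
\item In case 4 the highest curve has
$$
D=2.6764-2.8036\cos\omega t-0.6574\sin\omega t+3.9947\,\e^{0.0384(t-4)}<11.31 .
$$
The maximum is near $t=14$. Where $\beta>0$, the curves of cases 2 and 3 lie below
this one.
\end{itemize}
Thus $S\ge3.02$ for every $h$, and so $S_*>3$. The daily cycle at $S=S_c$ found in
Appendix~\ref{app:tip} shows that $S_*\le S_c<4.5$.

\subsection*{Many days}

We sort the daily trajectories, an uncrossing device familiar from Aubry--Mather
theory \cite{Aubry}. This step does not use the parameter values.

First suppose that $H$ is admissible for $n$ days and $H(4+24n)\le H(4)$. Consider
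the functions $H_k(t)=H(t+24k)$ on $[4,28]$, for $0\le k<n$. At each $t$, arrange
their values in increasing order, breaking ties by $k$. Apply the same permutation
to the values $u(t+24k)$.

The sorted functions are absolutely continuous. Each is admissible for its
rearranged schedule, because two absolutely continuous functions have equal
derivatives almost everywhere on the set where they agree. The list of final values
is obtained from the list of initial values by replacing $H(4)$ with a number that is
no larger. So each sorted function ends no higher than it starts, and its schedule
contains at least $S_*$ hours of sleep. Sorting does not change the total sleep,
which is therefore at least $nS_*$.

Now suppose that the total sleep is $nS_*-\Delta$ with $\Delta>0$. By what has just
been shown, $R=H(4+24n)/H(4)>1$. Append $j=\lceil(\chi/24)\ln R\rceil$ whole days of
sleep with $\chi\dot H=-H$. These bring $H$ down to at most $H(4)$. Hence
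$$
nS_*-\Delta+24j\ge(n+j)S_*,
$$
so that $\Delta\le24j\le\chi\ln R+24$. This is \eqref{eq:debt}. On a schedule that is
actually kept, $Q_m<100$ and so $H$ is bounded. Thus $\Delta$ is bounded above,
which gives the bound on the mean sleep.

For the converse, take an admissible day with $H(28)\le H(4)=h$ and with less than
$\min(s,4.5)$ hours of sleep. Repeat its schedule daily. The least-effort daily map is
continuous and takes $[0,h]$ into itself, so there is a daily cycle. Since
$B(22)>4.5$, this cycle has $H(4)<22$. For $H\ge22$, Lemma~\ref{lem:q} gives
$q<0.81H$ and so $\dot H<0.057H$. Therefore $H<90$ throughout the cycle, and the wake
state always exists. \qed

\section{Nightly sleep: proofs of Theorem~\ref{thm:tip} and Corollary~\ref{cor:sat}}
\label{app:tip}

Let $\Phi(t;y)$ be the least-effort solution with $u=1$ and $\Phi(-8.7;y)=y$. The map
from one rising time to the next is
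$$
F_S(y)=\Phi(15.3-S;y)\,\e^{-S/45}.
$$
It is continuous in $(S,y)$ and non-decreasing in $y$. Every admissible solution
satisfies $y_{k+1}\ge F_S(y_k)$. Also,
\begin{equation}\label{eq:dS}
\frac{\partial F_S}{\partial S}=-\frac{4.4}{45}\,q\,\e^{-S/45},
\end{equation}
with $q$ evaluated at bedtime. This is negative, and is less than $-0.3$ for
$S\le4.5$. We need four estimates, in all of which $S\le4.5$.

\paragraph{(a) Four and a half hours is enough.}
Take $\alpha=3.57$, $\beta=0.656$ and $c=2.93$ in \eqref{eq:linear}:
\begin{equation}\label{eq:Y}
Y(t)=15.4050+0.1109\cos\omega t-0.6928\sin\omega t+2.93\,\e^{0.04192t}.
\end{equation}
On $[-8.75,10.8]$ this function has $0.02<x<7$, with the minimum of $x$ near $t=0.3$.
So it is a supersolution by \eqref{eq:tangent}. We have $Y(-8.7)=17.894$ and
$Y(10.8)=19.693$, and $Y(10.8)\e^{-0.1}=17.819$. Hence $F_{4.5}(y)<y$ at $y=Y(-8.7)$.

\paragraph{(b) Small $y$.}
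Compare with the solution from $y=12.51$ that has firing rate $4.7$ on $[-4,4]$ and
$3.44$ at other times. It is increasing, and its values at $t=-4$, $4$ and $10.8$ are
$12.770$, $14.059$ and $14.210$. On $[-4,4]$ it has $D<-0.44$, where $q>4.9$. It is
therefore a subsolution, and so are the corresponding solutions from smaller $y$.
Using \eqref{eq:dS},
$$
F_S(y)\ge F_{4.5}(y)\ge12.85-\e^{-24/45}(12.51-y)>y\qquad\mbox{for }y\le12.51 .
$$
This estimate also shows that the protocol needs no effort to sleep. For $y\ge12.51$
we have $D>3>D^+$ at bedtime and $D>1.6$ throughout the night, which is above the
waking threshold $D_v^-\approx1.45$ of \cite{SDD}.

\paragraph{(c) Large $y$.}
Comparison with \eqref{eq:linear} for $\alpha=3.44$ and $\beta=0.475$ gives
$$
F_S(y)\ge F_{4.5}(y)\ge1.451y-9.37>y\qquad\mbox{for }y\ge20.8 .
$$

\paragraph{(d) The level $H=23$.}
At this level $4.4q\ge4.4(3.44+0.475\times4.59)>23$. So a solution that exceeds $23$
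during wake stays above $23$ until bedtime. Its next rising value then exceeds
$23\e^{-0.1}>20.8$.

\begin{proof}[Proof of Theorem~\ref{thm:tip}]
By (b) and (c), all fixed points of $F_S$ lie in $(12.51,20.8)$, and there is one
exactly when $F_S(y)\le y$ for some $y$. By continuity, \eqref{eq:dS} and (a), the
values of $S\in[0,4.5]$ for which this happens form an interval $[S_c,4.5]$ with
$S_c<4.5$. A fixed point gives a daily cycle, so $S_c\ge S_*>3$.

For $S<S_c$ we have $F_S(y)>y$ for all $y$. Letting $S$ increase to $S_c$ gives
$F_{S_c}(y)\ge y$ for all $y$. Then \eqref{eq:dS} gives $F_S(y)\ge y+0.3(S_c-S)$,
which proves (i).

For $S\ge S_c$, let $y^*(S)$ be the largest fixed point. An orbit that starts at or
below it is monotone and bounded, so it converges to a fixed point. An orbit that
starts above it is increasing and cannot have a finite limit. If $S>S_c$ and $y$ is
a fixed point of $F_{S_c}$, then $F_S(y)<y$. By (b) and (c), $F_S$ then has a fixed
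point on each side of $y$. This proves (ii).

By (c) and (d), a daily cycle has $H\le23$. Thus $D\le12.85$ and $Q_m<10$, and
$D_m<f^{-1}(10)+1.8f(V^*)<4.8$. This proves (iii).

For each $k$, $F_S^k(12.51)$ tends to $F_{S_c}^k(12.51)<20.8$ as $S\to S_c$. Together
with (d), this proves (iv). Finally, for $S>4.5$ the monotone map $F_S$ takes
$[0,Y(-8.7)]$ into itself, by (a) and \eqref{eq:dS}. This gives the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sat}]
Let $F^p_S$ be the new daily map. The comparison principle, the monotonicity in $S$
and estimate (d) still hold. The two equations agree while $H\le23$, so
$$
\min(F^p_S,20.8)=\min(F_S,20.8).
$$
Next, $p(q(D))\ge\min\{4.4(3.44+0.475x),44\}$. Let $\tilde F$ be the daily map for
$S=4.5$ with this smaller production, so that $F^p_S\ge\tilde F$. This production
is concave in $H$. Convex combinations of solutions are therefore subsolutions,
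and $\tilde F$ is concave.

The solution from $y=20.8$ does not reach the cap $44$, so $\tilde F(20.8)>20.8$ as in
(c). For $H\ge30$ the production exceeds $39.3$, so
$$
\tilde F(30)\ge(39.3-9.3\,\e^{-19.5/45})\,\e^{-0.1}>30 .
$$
Hence $F^p_S(y)>y$ on $[20.8,30]$. Since $F^p_S(200)\le200$, there is a fixed point
above $30$. The assertions now follow from the monotonicity of $F_S^p$.
\end{proof}

\section{The full equations: proof of Theorem~\ref{thm:full}}\label{app:full}

\subsection*{Parts (i) and (ii)}

Whatever the effort, every solution eventually satisfies
\begin{equation}\label{eq:box}
0\le H\le441,\qquad |V_v|\le500,\qquad V_m\ge-180 .
\end{equation}

\begin{lemma}\label{lem:limit}
Take a sequence of solutions with $\tau\to0$ and arbitrary efforts. Suppose that they
satisfy \eqref{eq:box} and lie in $\W$ on a bounded interval $J$. Suppose also that $H$
converges uniformly and that $Q_m$ converges weakly to $\bar Q$. Then $\bar Q\ge q(D)$
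almost everywhere on $J$, where $D$ is the limiting drive.
\end{lemma}

\begin{proof}
Let $t_0$ be a Lebesgue point of $\bar Q$ in the interior of $J$, and put $D_0=D(t_0)$.

First let $D_0\le D^+$. Let $I$ be an open interval about $t_0$ on which $D\le D_1$.
Suppose that $V_v\le V+o(1)$ locally uniformly on $I$, for some constant $V$. Variation
of constants in the two neuronal equations gives, in turn and in the same sense,
\begin{align*}
V_m&\ge1.3-1.8f(V)-o(1),\\
V_v&\le T(V)+o(1),\qquad T(V)=D_1-2.1f(1.3-1.8f(V)).
\end{align*}
We may start with $V=V^*$. The first inequality then gives $\bar Q\ge q^+$, which settles
the case $D_0=D^+$. If $D_0<D^+$, take $D_1\in(D_0,D^+)$. The map $T$ is increasing and
$T(V^*)<V^*$. So the iterates $T^k(V^*)$ decrease to the solution $V<V^*$ of
$K(V)=D_1$. It follows that $\bar Q\ge q(D_1)$ almost everywhere on $I$. Now let $D_1$
decrease to $D_0$.

Next let $D_0>D^+$. Put $V_0=D_0-2.1q(D_0)=\psi(q(D_0))$ and fix $\delta>0$. Consider
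the compact, possibly empty, set
$$
\{(Q_m,V_v):\ 0\le Q_m\le100,\ \ V_0+\delta\le V_v\le V^*,\ \ G\le1\}.
$$
The function $D_0-V_v-2.1Q_m$ has no zero on this set, since a zero would be a wake state
with $Q_m<q(D_0)$. So there are an interval $I$ about $t_0$ and a constant $c>0$ such that,
for small $\tau$, we have $|\dot V_v|\ge c/\tau$ at all times in $I$ when $V_v\ge V_0+\delta$.

Since $\dot V_v$ is continuous, $V_v$ is strictly monotone on each component of
$\{t\in I:V_v>V_0+\delta\}$. Each component therefore reaches an end of $I$ and has
length $O(\tau)$. Thus $V_v\le V_0+\delta$ on $I$, except for a time $O(\tau)$.
Integrating the equation for $V_v$ over subintervals of $I$ and passing to the limit gives
$2.1\bar Q\ge D-V_0-\delta$ almost everywhere on $I$. Evaluate this at $t_0$ and let
$\delta\to0$.
\end{proof}

Suppose that (ii) fails along a sequence $\tau\to0$. Fix $s'\in(s,S_*)$ and an integer $n$.
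Each schedule has arbitrarily late blocks of $n$ days that contain at most $ns'$ hours
of sleep. Choose such a block on which \eqref{eq:box} holds, and translate it to
$[4,4+24n]$.

The number of switching times is bounded, the functions $H$ are uniformly Lipschitz,
and $Q_m$ is bounded. Along a subsequence, the switching times converge, $H$ converges
uniformly and $Q_m$ converges weakly. Apply Lemma~\ref{lem:limit} away from the limiting
switching times. It shows that the limit $H\le441$ is admissible for a schedule with at
most $ns'$ hours of sleep.

Consider the first day of this schedule with at most $12$ hours of sleep. Every earlier
day has more than $S_*$ hours. At the end of that day $H>2$, because $q\ge3.44$. Applying
\eqref{eq:debt} to the remaining days gives
$$
ns'\ \ge\ (n-1)S_*-24-45\ln(441/2).
$$
This is false for large $n$, which proves (ii).

For (i), the same limit gives an admissible solution with nightly sleep $S$ and $H\le441$
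for $n$ days. For large $n$ this contradicts Theorem~\ref{thm:tip}(i).

\subsection*{Part (iii)}

We use Tikhonov's theorem \cite[Chapter 11]{Khalil} in the following form. Suppose that, on
a compact time interval, a solution of the slow equation of a smooth system follows a
branch of exponentially stable equilibria of the fast equations. Suppose that the fast
variables start in a compact subset of the basin of that branch. Then, as $\tau\to0$, the
slow variable converges uniformly to that solution. The fast variables converge to the
branch, uniformly away from the initial time. The convergence is uniform in such initial data.

For fixed drives, the neuronal equations preserve the order in which $V_m$ increases and
$V_v$ decreases. Their solutions are bounded and their divergence is negative. By the
Poincar\'e--Bendixson theorem, every solution converges to an equilibrium.

Along the function $Y$ of \eqref{eq:Y}, for $t\in[-8.75,10.8]$, put
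$$
Q=3.57+0.656x,\qquad V=D-2.1Q,\qquad \hat D_m(t)=f^{-1}(Q)+1.8f(V).
$$
Since $Q>q(D)$ and $D>D^+$, the pair $(Q,V)$ is an exponentially stable equilibrium in the
interior of $\W$, and $\hat D_m>A_m$. By \eqref{eq:Dm}, it has the largest $Q_m$ of all
equilibria for these drives. It therefore attracts every state with larger $V_m$ and
smaller $V_v$. With the effort $\hat D_m$, the function $Y$ solves the slow equation on
this branch.

Start at $t=10.8$ near this equilibrium, with $|H-Y(10.8)|\le0.001$. Use the following
effort, which has three stages.
\begin{itemize}
\item Until $t=15.25$, take $D_m=A_m$. Here $D>6$. The value $Q_v=10$ on the curve $D=K(V)$
has $D<3.5$, so the equilibrium is unique and stable, with $Q_v>10$ and $Q_m<0.014$. For
small $\tau$ this gives $17.83<H(15.25)<17.85$, whereas $Y(-8.75)>17.88$.
\item Then take $D_m=300$ until $H(t)=Y(t-24)$. After a time $O(\tau)$ we have $Q_m>99$ and
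$9<\dot H<10$. So this stage lasts between $0.002$ and $0.01$ hours. For small $\tau$ it ends
with the neuronal state in a fixed compact set on which $V_m>100$ and $V_v<-100$.
\item Then take $D_m=\hat D_m(t-24)$ until $t=34.8$. By Tikhonov's theorem, for small $\tau$
the state is in $\W$ throughout $[15.3,34.8]$. At $t=34.8$ it again satisfies the starting
conditions.
\end{itemize}
The estimates are uniform over the starting conditions, so the construction can be repeated
every day. \qed

\end{document}
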